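# Counting the thresholds of a stochastic differential switching game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the infinite horizon zero-sum switching game of El Asri and Mazid, with $q$ regimes for each player and a one-dimensional diffusion that does not depend on the regimes. When the differences of the running payoffs are monotone, we prove that the switching regions are finite unions of intervals with at most $2(4q^5)^{q^2}$ endpoints in all. This is optimal up to a logarithmic factor in the exponent: for every geometric Brownian motion we construct a game with linear payoffs and $2^{(1/18-o(1))q^2}$ thresholds. We also show that the longest possible chain of instantaneous switches has length $(1-o(1))q^2$.

**AMS subject classifications:** 49N70, 49L25, 60G40, 91A15, 93E20

**Keywords:** switching game, quasi-variational inequality, switching region, threshold, smooth fit

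## 1 Introduction

In a switching game, two opponents steer a system by changing their regimes, and each change has a price. Yong [15] studied the deterministic game, Ishii and Koike [11] the associated elliptic systems, and Tang and Hou [14] the stochastic game in finite horizon. The link with reflected backward equations is developed in [6, 10]. In infinite horizon, El Asri and Mazid [7] characterized the value as the unique viscosity solution of a system with bilateral obstacles.

In dimension one, such problems are usually solved by finding the shape of the switching regions and then computing their endpoints, the thresholds, by smooth fit. For a single controller this was done by Ly Vath and Pham [12] and Bayraktar and Egami [2] with two regimes, and by Pham, Ly Vath and Zhou [13] with more. Décamps, Mariotti and Villeneuve [5] showed that a choice between two projects can already disconnect the investment region. For games, [7, Section 7] lists numerically computed thresholds for two regimes, a geometric Brownian motion and linear payoffs. El Asri and Paka obtained explicit solutions for two regimes [8] and for several configurations with three regimes [9], allowing the coefficients of the diffusion to depend on the regimes.

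In this paper the state follows
$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .$$
Player I switches to the regime $\xi_m$ at time $\tau_m$, and player II to $\eta_n$ at time $\rho_n$. If $(i_t,j_t)$ denotes the current pair of regimes, player I maximizes and player II minimizes
$$\mathbb E\Big[\int_0^\infty e^{-rt}f^{i_tj_t}(X_t)\,dt-\sum_{m\ge1}e^{-r\tau_m}C(\xi_{m-1},\xi_m)+\sum_{n\ge1}e^{-r\rho_n}\chi(\eta_{n-1},\eta_n)\Big].$$
The Isaacs system of this game is
$$\max\Big\{\min\big[\mathcal LV^{ij}-f^{ij};\ V^{ij}-M^{ij}[V]\big];\ V^{ij}-N^{ij}[V]\Big\}=0,\tag{1.1}$$
where $\mathcal L\phi=r\phi-b\phi'-\frac12\sigma^2\phi''$ and
$$M^{ij}[V]=\max_{k\ne i}\{V^{kj}-C(i,k)\},\qquad N^{ij}[V]=\min_{l\ne j}\{V^{il}+\chi(j,l)\}.$$

Every region listed in [7, Section 7] is a single interval. We ask what that list looks like with $q$ regimes. Is it always finite, and how long can it be? Let $T(q)$ be the supremum of the number of thresholds over all games that satisfy the assumptions of Section 2. Our main result is
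$$2^{(1/18-o(1))\,q^2}\ \le\ T(q)\ \le\ 2\,(4q^5)^{q^2}.\tag{1.2}$$
Thus $\log T(q)=q^{2+o(1)}$. The upper bound needs only continuity of $b$ and $\sigma$, and is uniform in the costs. The lower bound holds in the model of [7, Section 7], with any given geometric Brownian motion and payoffs $a^{ij}x$. We know of no earlier finiteness result for the game with an arbitrary number of regimes.

The game differs from the control problem in one essential way. A single controller always switches to a regime in which he then waits. In the game a switch may be answered at once, and the answer may be answered in turn. Our second result is that such a chain can pass through $(1-o(1))q^2$ pairs of regimes. These long chains produce the lower bound in (1.2). They also change with $x$, so the upper bound cannot rest on an ordering of the regimes fixed in advance. We use instead a convexity property of the largest of the derivatives $(V^{ij})'$.

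Section 2 contains the assumptions. Section 3 defines the thresholds and proves smooth fit. The upper bound is proved in Section 4. Section 5 gives the lower bound and the result on chains. Section 6 discusses the no free loop condition through two examples.

## 2 Assumptions and problem formulation

Let $q\ge2$, let $\mathcal I=\{1,\dots,q\}$, and let $E\subset\mathbb R$ be an open interval. We call the elements $s=(i,j)$ of $\mathcal I\times\mathcal I$ *positions*. A *move* $s\to s'$ is of one of two kinds:

- a move of player I, $(i,j)\to(k,j)$ with $k\ne i$, for which we set $c(s,s')=-C(i,k)$;
- a move of player II, $(i,j)\to(i,l)$ with $l\ne j$, for which we set $c(s,s')=\chi(j,l)$.

A *loop* is a nonempty closed sequence of moves through distinct positions.

**[H1]** The functions $b,\sigma:E\to\mathbb R$ are continuous, $\sigma$ does not vanish, and $r>0$.

**[H2]** The functions $f^s:E\to\mathbb R$ are continuous, and each difference $f^s-f^t$ is either nondecreasing or nonincreasing.

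**[H3]** The costs are constants, $C(i,i)=\chi(i,i)=0$, and for $j\ne i,k$,
$$C(i,k)<C(i,j)+C(j,k),\qquad \chi(i,k)<\chi(i,j)+\chi(j,k).$$

**[H4]** (No free loop.) The sum of $c$ along any loop is nonzero.

Assumption [H2] holds, for instance, when $f^s=a^sg+g_0+\kappa^s$, with $g$ continuous and monotone, $g_0$ continuous, and $a^s,\kappa^s$ constants. The costs may be negative.

**Definition 1.** A *solution* on $E$ is a family $V=(V^s)$ of continuous functions such that $M^s[V]\le V^s\le N^s[V]$ and, in the viscosity sense,
$$\mathcal LV^s\le f^s\ \text{ on }\{V^s>M^s[V]\},\qquad \mathcal LV^s\ge f^s\ \text{ on }\{V^s<N^s[V]\}.\tag{2.1}$$

In other words, $V$ is a viscosity solution of (1.1) that lies between its obstacles. We use the following existence result.

**Proposition 1** ([7, Proposition 1, Lemmas 2 and 3, Theorem 2, Corollary 1]). *Let $b,\sigma,f^s$ be Lipschitz on $\mathbb R$ and let [H3] hold. Let $r>\rho>0$, where*
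$$\mathbb E|X^x_t|\le e^{\rho t}(1+|x|),\qquad \mathbb E|X_t^x-X_t^{x'}|\le e^{\rho t}|x-x'|.$$
*Then the upper and lower values of the game in nonanticipative strategies are solutions with linear growth. They coincide if no nonempty closed sequence of moves has zero sum.*

For a geometric Brownian motion with drift $b(x)=b_0x$, the condition on $r$ is $r>\max(b_0,0)$.

## 3 The switching regions

### 3.1 Setting of the problem

Fix a solution $V$.

**Definition 2.** The *gap* of a move $s\to s'$ is $V^s-V^{s'}-c(s,s')$ if the move belongs to player I, and the opposite of this function if it belongs to player II. Gaps are nonnegative. The move is *active* at $x$ if its gap vanishes at $x$, and its *switching region* is
$$\mathcal I_{s\to s'}=\{x\in E:\ V^s(x)=V^{s'}(x)+c(s,s')\}.$$
A *threshold* is a point of $E$ on the boundary of some switching region. A position $s$ is *free* at $x$ if no move from $s$ is active at $x$. The open set of such $x$ is denoted by $\mathcal C^s$.

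The strategies in the verification theorem of [7] wait while the current position is free and otherwise make an active move.

### 3.2 Preliminary results

Smooth fit is well known for switching problems (see [12], and [9, Remark 3.1] for games). We include a proof.

**Lemma 1.** *Assume [H1]–[H3].*

*(i) If a move $s\to s'$ is active at $x$, then no move of the same player from $s'$ is active at $x$.*

*(ii) Each $V^s$ has a locally Lipschitz derivative, and (2.1) holds almost everywhere. On $\mathcal C^s$, the function $V^s$ is $C^2$ and $\mathcal LV^s=f^s$.*

*(iii) If $s\to s'$ is active at $x$, then $(V^s)'(x)=(V^{s'})'(x)$.*

*Proof.* (i) If $(i,j)\to(k,j)$ and $(k,j)\to(m,j)$ were both active, [H3] would give
$$V^{ij}=V^{mj}-C(i,k)-C(k,m)<V^{mj}-C(i,m).$$
This is impossible, whether or not $m=i$. The case of player II is symmetric.

(ii) Put $F=\max_t|f^t|+r\max|c|$, and let $\phi\in C^2$ touch $V^s$ from above at $x$. If $V^s(x)>M^s[V](x)$, then $\mathcal L\phi(x)\le F(x)$. Otherwise some move $s\to s'$ of player I is active at $x$. Then $\phi-c(s,s')$ touches $V^{s'}$ from above, and $V^{s'}(x)>M^{s'}[V](x)$ by (i). So again $\mathcal L\phi(x)\le F(x)$. Symmetrically, $\mathcal L\phi(x)\ge-F(x)$ when $\phi$ touches from below.

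In the natural scale of the diffusion, which is a $C^2$ change of variable, the first order term of $\mathcal L$ disappears. The two bounds then say that $V^s$ is locally semiconvex and semiconcave, so its derivative is locally Lipschitz. The viscosity inequalities hold at every point of twice differentiability. On $\mathcal C^s$ they show that $(V^s)''$ agrees almost everywhere with a continuous function.

(iii) The gap is differentiable and has a minimum at $x$. $\Box$

From now on we write
$$p^s=(V^s)',\qquad h^s=rV^s-f^s .$$

**Lemma 2.** *Assume [H1]–[H4] and let $x\in E$. No loop consists of moves active at $x$. From every position $s$, a possibly empty chain of moves active at $x$ leads to a position $t$ that is free at $x$, and $p^t(x)=p^s(x)$.*

*Proof.* Summing the equalities $V^s(x)=V^{s'}(x)+c(s,s')$ along an active loop contradicts [H4]. Hence every chain of active moves ends. The derivatives agree by Lemma 1(iii). $\Box$

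## 4 An upper bound for the number of thresholds

Assume [H1]–[H4], and fix $J=[x_1,x_2]\subset E$ with $x_1<x_2$. A set $D$ of positions is *isolated* if no move between $D$ and its complement, in either direction, is active at any point of $J$. For a nonempty isolated set put
$$P=\max_{s\in D}p^s .$$
We say that $t\in D$ *leads* at $x\in J$ if $t$ is free at $x$ and $p^t(x)=P(x)$. By Lemma 2, some position leads at each point of $J$.

By [H2], the relation "$f^t-f^{t'}$ is nondecreasing" is a total preorder. We can therefore choose a position $u$ that leads somewhere in $J$ and satisfies
$$f^u-f^t\ \text{ is nondecreasing for every $t$ that leads somewhere in }J.\tag{4.1}$$

**Lemma 3.** *Let $x<y$ be points of $J$. If $t$ leads at $x$ and $t'$ leads at $y$, then*
$$(h^{t'}-h^u)(y)-(h^t-h^u)(x)\ \ge\ r\int_x^y(P-p^u)(\xi)\,d\xi\ \ge\ 0.\tag{4.2}$$

*Proof.* On $J$ define
$$\mu(x)=\exp\int_{x_1}^x\frac{2b}{\sigma^2},\qquad \zeta(x)=\int_{x_1}^x\frac{2\mu}{\sigma^2}.$$
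The function $\zeta$ is $C^1$ with positive derivative. On $\mathcal C^t$, the equation $\mathcal LV^t=f^t$ reads $d(\mu p^t)=h^t\,d\zeta$. Set
$$H(x)=r\int_{x_1}^xP(\xi)\,d\xi-f^u(x),\qquad \Phi(x)=\mu(x)P(x)-\int_{x_1}^xH\,d\zeta .$$
We show that $\Phi$ is a convex function of $\zeta$.

Let $t$ lead at $x$. We have $P\ge p^t$, with equality at $x$, and $\mathcal C^t$ is open. Hence, for $y\in J$ near $x$ on either side,
$$\Phi(y)-\Phi(x)\ge\int_x^y(h^t-H)\,d\zeta .$$
Moreover,
$$(h^t-H)(\xi)-(h^t-H)(x)=r\int_x^\xi(p^t-P)+\big[(f^u-f^t)(\xi)-(f^u-f^t)(x)\big].$$
The first term on the right is $o(|\xi-x|)$, because $p^t-P$ is continuous and vanishes at $x$. By (4.1), the bracket is nonnegative for $\xi>x$ and nonpositive for $\xi<x$. Therefore
$$\Phi(y)\ge\Phi(x)+(h^t-H)(x)\,\big(\zeta(y)-\zeta(x)\big)-o\big((\zeta(y)-\zeta(x))^2\big).\tag{4.3}$$

Suppose that the continuous function $\Phi$ is not convex in $\zeta$. Then for some $\lambda\in\mathbb R$ and $\varepsilon>0$, the function $\Phi-\lambda\zeta+\varepsilon\zeta^2$ has a local maximum in the interior of $J$. This contradicts (4.3) at that point. So $\Phi$ is convex.

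By (4.3), $(h^t-H)(x)$ is a subgradient of $\Phi$ at $x$, also when $x$ is an endpoint of $J$. Subgradients are monotone, so in the situation of the lemma
$$(h^t-H)(x)\le(h^{t'}-H)(y).$$
Finally, $H-h^u$ has derivative $r(P-p^u)\ge0$, which gives (4.2). $\Box$

**Definition 3.** The *type* of a point $x\in E$ consists of the set of moves active at $x$, and of the signs, in $\{-,0,+\}$, of all the differences $p^s(x)-p^t(x)$ and $h^s(x)-h^t(x)$.

The next proposition says that once the set of active moves has changed, no earlier type can return.

**Proposition 2.** *If $x_1<x_2$ have the same type, then the set of active moves is constant on $J=[x_1,x_2]$.*

*Proof.* We prove the following by induction on the size of an isolated set $D$: every move inside $D$ is active either everywhere or nowhere on $J$. The case $D=\mathcal I\times\mathcal I$ is the proposition. Let $D$ be nonempty, and take $P$ and $u$ as above.

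**Step 1.** We show that $p^u=P$ on $J$. Since $x_1$ and $x_2$ have the same type, the same positions lead at both. If $u$ is one of them, apply (4.2) on $[x_1,x_2]$ with $t=t'=u$.

Otherwise $u$ leads at an interior point $x^*$. Let $t$ lead at both endpoints. Applying (4.2) on $[x_1,x^*]$ and on $[x^*,x_2]$ gives
$$(h^t-h^u)(x_1)\le-r\int_{x_1}^{x^*}(P-p^u)\le0\le r\int_{x^*}^{x_2}(P-p^u)\le(h^t-h^u)(x_2).$$
The two extreme terms have the same sign, so all the terms vanish. Hence $p^u=P$ on $J$.

**Step 2.** Let $D_0=\{s\in D:\ p^s=P\text{ on }J\}$. It is nonempty by Step 1, and the moves inside $D_0$ have constant gaps on $J$.

Let $s\in D_0$ and $s'\in D\setminus D_0$. Then $V^s-V^{s'}$ is nondecreasing and nonconstant on $J$. The gap of a move between $s$ and $s'$ is thus nonnegative, monotone and nonconstant, so it is positive at one endpoint of $J$. The same moves are active at both endpoints, so it is positive at both. Being monotone, it is positive throughout $J$.

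Thus $D\setminus D_0$ is isolated, and the induction hypothesis applies to it. $\Box$

**Theorem 1.** *Under [H1]–[H4], every solution has at most $2(4q^5)^{q^2}$ thresholds. In particular, every switching region is a finite union of intervals, possibly degenerate.*

*Proof.* Three thresholds cannot have the same type, since by Proposition 2 the middle one would not be a threshold. It remains to count the types. Put $n=q^2$.

Each of the two families of signs is a weak ordering of $n$ objects, and there are at most $n^n$ such orderings.

Regard the moves active at $x$ as the edges of an undirected graph on the positions, and choose a rooted spanning tree in each component. For every position, record either that it is a root or the move that joins it to its parent. There are at most $4(q-1)+1\le4q$ choices for each position. This record determines the components and the differences $V^s(x)-V^t(x)$ inside each of them, so it determines the set of active moves.

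The number of types is therefore at most $(4q)^nn^{2n}=(4q^5)^{q^2}$. $\Box$

**Corollary 1.** *Between consecutive thresholds, each $V^s$ is a constant plus a classical solution of one of the equations $\mathcal L\phi=f^t$. In particular, let $E=(0,\infty)$, $b(x)=b_0x$, $\sigma(x)=\sigma_0x$, $f^s(x)=a^sx$ and $r>\max(b_0,0)$. Then $V^s$ is a $C^1$ function with at most $2(4q^5)^{q^2}+1$ pieces of the form*
$$\frac{a^t}{r-b_0}\,x+k_1x^{m_+}+k_2x^{m_-}+k_3,$$
*where $m_-<0$ and $m_+>1$ are the roots of $r-b_0m-\frac12\sigma_0^2m(m-1)=0$.*

*Proof.* The active moves do not change between consecutive thresholds. Apply Lemmas 1 and 2. $\Box$

**Remark 1.** No boundary or growth condition was used. Hence, if [H2] holds only on each of finitely many subintervals, Theorem 1 can be applied on each of them. For polynomial payoffs this gives a bound that depends only on $q$ and the degree.

## 5 Games with many thresholds

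In this section $E=(0,\infty)$, $b(x)=b_0x$ and $\sigma(x)=\sigma_0x$. The constants $b_0$, $\sigma_0>0$ and $r>\max(b_0,0)$ are arbitrary and fixed.

We make the two players iterate the map
$$(A,B)\mapsto\big(\max(A,B),\ \min(A,B)+2^{-\nu}\big),\qquad \nu=1,2,\dots,$$
which doubles the number of oscillations of $A-B$ at each step. Essentially this recursion was used by Allamigeon, Benchimol, Gaubert and Joswig [1] to build a tropical central path with exponentially many segments.

The difficulty is to fit a number of steps of order $q^2$ into the game. Each regime must then be used many times, while the costs of a player cannot depend on the regime of the other. We solve this with a path made of arithmetic progressions. Singling out progressions by strict convexity is an idea familiar from Behrend [3] and Coppersmith and Elkin [4].

### 5.1 A long path

Let $Q$ be an odd prime, and put $L=Q(Q-1)$ and $K=Q^2$. For $0\le k\le L-2$ define
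$$d_k=\frac{Q-1}2-\Big\lfloor\frac k{2Q}\Big\rfloor,\qquad w_k=\begin{cases}d_k^2+d_k,&k\text{ even},\\ d_k^2,&k\text{ odd}.\end{cases}$$
Then $1\le d_k\le(Q-1)/2$, $1\le w_k<K/4$ and $w_{L-2}=2$. In $\mathbb Z/Q\mathbb Z$ put $z_0=0$ and $z_{k+1}=z_k+d_k$. Define the cells
$$\Gamma_k=(z_k,z_{k+1})\ \text{ for $k$ even},\qquad \Gamma_k=(z_{k+1},z_k)\ \text{ for $k$ odd}.$$
One passes from $\Gamma_k$ to $\Gamma_{k+1}$ by replacing $z_k$ with $z_{k+2}\neq z_k$. This changes the first coordinate when $k$ is even and the second when $k$ is odd.

**Lemma 4.** *(i) The cells $\Gamma_0,\dots,\Gamma_{L-2}$ are distinct.*

*(ii) Let $k\le L-3$. Let $a,a'\in\{0,\dots,L-2\}$ have the parities of $k$ and $k+1$ respectively, and suppose that*
$$z_a=z_k,\qquad z_{a+1}=z_{a'},\qquad z_{a'+1}=z_{k+2}.$$
*Then $w_a+w_{a'}\ge w_k+w_{k+1}$, with equality only if $(a,a')=(k,k+1)$.*

*(iii) An index $k\le L-3$ is determined by its parity and the pair $(z_k,z_{k+2})$.*

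*Proof.* (i) The second coordinate of $\Gamma_k$ minus the first is $(-1)^kd_k$. This residue determines both $d_k$ and the parity of $k$. Each run of $2Q$ equal steps starts from $0$, so $z_k=kd_k$ modulo $Q$. Since $d_k$ is invertible, the cell also determines $k$ modulo $Q$, and hence $k$.

(ii) The sums $d_a+d_{a'}$ and $d_k+d_{k+1}$ are congruent modulo $Q$ and lie in $[2,Q-1]$. So they have a common value $S$. If $d$ is the step with even index in a pair, the weight of the pair is
$$d^2+d+(S-d)^2 .$$
This parabola has its vertex at $S/2-1/4$, so its only integer minimizer is $d=\lfloor S/2\rfloor$. The pair $(k,k+1)$ attains the minimum, because either $d_{k+1}=d_k$, or $k$ is odd and $d_{k+1}=d_k-1$. Equality therefore forces $d_a=d_k$ and $d_{a'}=d_{k+1}$. Then $\Gamma_a=\Gamma_k$ and $\Gamma_{a'}=\Gamma_{k+1}$, and we conclude by (i).

(iii) If two indices share these data, apply (ii) to them in both orders. $\Box$

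### 5.2 Construction of the game

Let $q\ge3Q+1$. Player I has the regimes $(z,\alpha)$, with $z\in\mathbb Z/Q\mathbb Z$ and $\alpha\in\{1,2,3\}$, and one more regime denoted by $*$. Player II has the regimes $(z,\beta)$ with $\beta\in\{1,2\}$. We add further regimes until each player has $q$.

If $\Gamma_k=(z,z')$, we write $[k;\alpha,\beta]$ for the position $((z,\alpha),(z',\beta))$. For $0\le k\le L-2$ put
$$G_k=\begin{cases}\{[k;1,1],\ [k;2,2],\ [k;3,1],\ [k;3,2]\},&k\text{ even},\\ \{[k;1,1],\ [k;2,1],\ [k;3,2]\},&k\text{ odd}.\end{cases}$$
We call these positions *even gates* and *odd gates* respectively. Also put
$$G_{L-1}=\{s_1,s_2\},\qquad s_\beta=(*,(z_{L-1},\beta)).$$
The positions $s_1$ and $s_2$ are not gates. A *main move* is a move from $G_k$ to $G_{k+1}$. It belongs to player I if $k$ is even and to player II if $k$ is odd. Every gate has at least one main move.

Define a vector $\bar v$ by
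$$\bar v^s=\begin{cases}-(K-w_k),&s\in G_k\text{ an even gate},\\ K-w_k,&s\in G_k\text{ an odd gate},\\ 0,&\text{otherwise}.\end{cases}$$
Define integer costs $\bar C,\bar\chi$ between distinct regimes as follows.

(a) For $k\le L-3$, a switch from any regime $(z_k,\cdot)$ to any regime $(z_{k+2},\cdot)$ costs $2K-w_k-w_{k+1}$. This applies to player I if $k$ is even and to player II if $k$ is odd. It is unambiguous by Lemma 4(iii).

(b) A switch of player I to $*$ costs $K-2$ from the regimes $(z_{L-2},\cdot)$, and $K$ from the others.

(c) Every other switch costs $2K$.

**Lemma 5.** *The costs $\bar C,\bar\chi$ satisfy [H3]. With these costs, the gap of the vector $\bar v$ is $0$ for each main move and at least $1$ for every other move.*

*Proof.* All the costs are at most $2K$, and those in (a) and (c) exceed $3K/2$. Of two successive switches of one player, at most one is of kind (b). Their total cost thus exceeds $3K/2+K-2>2K$, which proves [H3].

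The gap of a move $s\to s'$ is its cost minus its gain, where the gain is $\bar v^{s'}-\bar v^s$ for player I and $\bar v^s-\bar v^{s'}$ for player II. Gaps are integers, and they vanish on main moves by construction.

Since $|\bar v^s|<K$, moves of kind (c) have positive gaps.

A move of kind (b) gains $-\bar v^s\le K-2$. Equality requires $s\in G_a$ with $a$ even and $d_a=1$. If also $z_a=z_{L-2}$, then $a=L-2$ by Lemma 4(i), and the move is a main move. In all other cases the gap is positive.

Consider a move of kind (a) with index $k$. Its gain is less than $K$, and so its gap is positive, unless it goes from a gate in $G_a$ to a gate in $G_{a'}$, where $a$ and $a'$ have the parities of $k$ and $k+1$. In that case $a$ and $a'$ satisfy the hypotheses of Lemma 4(ii), and the gap equals $w_a+w_{a'}-w_k-w_{k+1}$. This is positive unless the move is a main move. $\Box$

Put $\ell=L/2-1$. For $1\le\nu\le\ell$ and $k=L-1-2\nu$, set
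$$\theta\big((z_k,2),(z_{k+2},\beta)\big)=2^{-\nu},\qquad\beta=1,2,$$
and set $\theta=0$ on all other pairs of regimes of player II. Let $\Lambda$ be a large parameter. The costs of our game are, between distinct regimes,
$$C=\Lambda\bar C+\varepsilon_1,\qquad \chi=\Lambda\bar\chi+\theta+\varepsilon_2 .\tag{5.1}$$
The entries of $\varepsilon_1,\varepsilon_2$ lie in $(0,1/\Lambda)$ and are chosen so that the $2q(q-1)$ costs are linearly independent over $\mathbb Q$. Then no nonempty closed sequence of moves has zero sum. For large $\Lambda$ the costs are positive and satisfy [H3]. Below, $O(\cdot)$ refers to $\Lambda\to\infty$ with $q$ fixed.

Define a vector $v$ by backward induction on $k$. Outside the gates, $v^s=0$. At an even (resp. odd) gate, $v^s$ is the maximum (resp. minimum) of $v^{s'}+c(s,s')$ over the main moves from $s$. By Lemma 5, $v=\Lambda\bar v+O(1)$, and for large $\Lambda$
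$$M^s[v]\le v^s\le N^s[v]\quad\text{for all }s.\tag{5.2}$$

Fix $\gamma\in(0,-m_-)$ and put $\psi(x)=x+x^{-\gamma}$. Then $\mathcal L\psi=(r-b_0)x+\kappa x^{-\gamma}$ with $\kappa>0$. Choose $R\ge\Lambda^2$ so large that
$$Rx+\kappa x^{-\gamma}\ge r\max_s|v^s|\quad\text{for all }x>0.\tag{5.3}$$
The running payoffs are
$$f^s(x)=\begin{cases}-Rx,&s\text{ an even gate},\\ Rx,&s\text{ an odd gate},\\ (r-b_0)x,&s=s_1,\\ 0,&\text{otherwise}.\end{cases}\tag{5.4}$$
By Proposition 1, this game has a value $V$, which is a solution with linear growth.

### 5.3 The value for large $\Lambda$

Define continuous functions $Z^s$, independent of $\Lambda$, as follows. Put $Z^{s_1}(x)=x$, and $Z^s=0$ at the other positions that are not gates. At the gates put
$$Z^s=\max_{s'}Z^{s'}\ \text{ ($s$ even)},\qquad Z^s=\min_{s'}\,(Z^{s'}+\theta)\ \text{ ($s$ odd)}.\tag{5.5}$$
Here $s\to s'$ runs over the main moves from $s$, and $\theta$ is evaluated at the corresponding switch of player II.

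**Lemma 6.** *As $\Lambda\to\infty$, the function $Y^s=V^s-\Lambda\bar v^s$ converges to $Z^s$ locally uniformly on $(0,\infty)$, for every $s$.*

*Proof.* **Step 1.** We show that $|V^s-v^s|\le\psi$, by the loop argument of [7, Lemma 4].

Suppose that $V^s-v^s-\psi-\delta x^{m_+}$ takes a positive value for some $s$ and some $\delta>0$. These functions tend to $-\infty$ at $0$ and at $\infty$. So they have a maximum $\eta>0$ over $(s,x)$, attained at some point $x_0$. Let $D$ be the set of maximizing positions at $x_0$, and let $s\in D$.

- If a move $s\to s'$ of player I is active at $x_0$, then (5.2) gives $V^{s'}-v^{s'}\ge V^s-v^s$ at $x_0$. Hence $s'\in D$ and $v^s=v^{s'}+c(s,s')$.
- If $s$ is an odd gate, take a main move with $v^s=v^{s'}+c(s,s')$. Since $V^s\le V^{s'}+c(s,s')$, again $s'\in D$.

If every $s\in D$ fell under one of these cases, there would be a loop with zero sum. So some $s\in D$ is not an odd gate and satisfies $V^s(x_0)>M^s[V](x_0)$. For this $s$, (2.1) gives
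$$r(v^s+\eta)+(r-b_0)x_0+\kappa x_0^{-\gamma}\le f^s(x_0).$$
If $s$ is an even gate, this contradicts (5.3). If $s$ is not a gate, it contradicts $v^s=0$ and $f^s(x_0)\le(r-b_0)x_0$. Letting $\delta\to0$ gives $V^s-v^s\le\psi$. The lower bound follows by exchanging the players.

Thus the $Y^s$ are locally bounded, uniformly in $\Lambda$. By Lemma 5, the gaps of all moves other than the main moves tend to $+\infty$ locally uniformly.

**Step 2.** Suppose that $s$ is not a gate, so that $|Y^s-Z^s|\le2\psi$. Given $\delta>0$, we have $2\psi\le\delta(x^{m_+}+x^{m_-})$ at both endpoints of any sufficiently large compact interval of $(0,\infty)$. For large $\Lambda$, the position $s$ is free on that interval, so $\mathcal L(Y^s-Z^s)=0$ there. By the maximum principle, $|Y^s-Z^s|\le\delta(x^{m_+}+x^{m_-})$ on the interval. Hence $Y^s\to Z^s$ locally uniformly.

**Step 3.** We treat the gates by backward induction on $k$. Let $s$ be an even gate; odd gates are symmetric. By Step 1 and the induction hypothesis,
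$$M^s[V]-\Lambda\bar v^s\to Z^s\quad\text{locally uniformly}.\tag{5.6}$$
Since $V^s\ge M^s[V]$, only an upper bound for $Y^s$ is needed.

Fix $\delta>0$, a compact interval $J$, and a compact interval $J'\subset(0,\infty)$ with $J$ in its interior. Choose a smooth $\phi$, independent of $\Lambda$, such that $\phi\ge Z^s+\delta$ on $J'$, $\phi\le Z^s+2\delta$ on $J$, and $\phi$ exceeds the uniform bound for $Y^s$ at the endpoints of $J'$.

Suppose that $Y^s-\phi$ has a positive maximum $\eta$ on $J'$. It is attained at an interior point $x_0$. For large $\Lambda$, (5.6) gives $V^s(x_0)>M^s[V](x_0)$, and so
$$\mathcal L\phi(x_0)+r\eta+r\Lambda\bar v^s\le-Rx_0 .$$
This is impossible for large $\Lambda$, because $R\ge\Lambda^2$. Hence $Y^s\le Z^s+2\delta$ on $J$ for large $\Lambda$. $\Box$

**Lemma 7.** *Let $x_0>0$ be such that, at every gate, exactly one main move attains the extremum in (5.5) at $x_0$. Call these moves optimal. Then there is a neighbourhood of $x_0$ on which, for all large $\Lambda$, the active moves are exactly the optimal ones.*

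*Proof.* By Lemmas 5 and 6, on a small interval $J$ centred at $x_0$ no other move is active when $\Lambda$ is large. We show by backward induction on $k$ that the optimal moves from $G_k$ are active, shrinking $J$ at each step.

Let $s\to s'$ be the optimal move from $s\in G_k$, and let $g$ be its gap. By Lemma 6, $g$ is bounded on $J$ uniformly in $\Lambda$. By the induction hypothesis, on $J$ the function $V^{s'}$ differs by a constant $O(\Lambda)$ from $V^{s_1}$ or $V^{s_2}$. So it is $C^2$ and $\mathcal LV^{s'}=O(\Lambda)$. Wherever $g>0$ the position $s$ is free. For both parities of $k$ we obtain
$$\mathcal Lg=-Rx+O(\Lambda)\quad\text{on }J\cap\{g>0\}.\tag{5.7}$$

The right-hand side tends to $-\infty$ uniformly. If $g$ were positive throughout the left third of $J$, integrating (5.7) against a fixed nonnegative smooth bump supported there would contradict the boundedness of $g$. So for large $\Lambda$, $g$ has a zero in the left third, and likewise in the right third. Between these zeros $g$ cannot have a positive maximum, by (5.7). Hence $g=0$ on the middle third of $J$. $\Box$

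**Theorem 2.** *Let $\sigma_0>0$ and $r>\max(b_0,0)$. Let $Q$ be an odd prime and $q\ge3Q+1$. There are linear payoffs $f^{ij}(x)=a^{ij}x$ and positive costs satisfying [H3] and [H4] for which the game has a value and one of its switching regions has at least $2^{Q(Q-1)/2-3}$ boundary points.*

*Proof.* We compute the functions $Z^s$. Put $A_0(x)=x$, $B_0=0$, and for $1\le\nu\le\ell$,
$$A_\nu=\max(A_{\nu-1},B_{\nu-1}),\qquad B_\nu=\min(A_{\nu-1},B_{\nu-1})+2^{-\nu}.$$
We claim that, for $k=L-2-2\nu$, the function $Z^s$ equals $A_\nu$ at the gates $[k;\alpha,1]$ and $B_\nu$ at the gates $[k;\alpha,2]$.

This is clear for $\nu=0$. Assume it for $\nu-1$. Moves of player II preserve $\alpha$, so at the gates $[k+1;1,1]$, $[k+1;2,1]$ and $[k+1;3,2]$, formula (5.5) gives respectively
$$A_{\nu-1},\qquad B_{\nu-1},\qquad \min(A_{\nu-1},B_{\nu-1})+2^{-\nu}.$$
Moves of player I preserve $\beta$, and the claim for $\nu$ follows.

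The differences $\Delta_\nu=A_\nu-B_\nu$ satisfy
$$\Delta_0(x)=x,\qquad \Delta_\nu=|\Delta_{\nu-1}|-2^{-\nu}.$$
By induction, for $\nu\ge1$ the function $\Delta_\nu$ takes the values $\pm2^{-\nu}$ alternately at the points $j2^{1-\nu}$, $0\le j\le2^{\nu-1}$, and is affine between them. It therefore changes sign $2^{\nu-1}$ times in $(0,1)$. No $\Delta_\nu$ vanishes at an irrational point. Every choice in (5.5) is decided by the sign of some $\Delta_\nu$, so Lemma 7 applies at each irrational point.

Choose $2^{\ell-2}+1$ irrational points of $(0,1)$ at which $\Delta_{\ell-1}$ alternates in sign. Take $\Lambda$ so large that the conclusion of Lemma 7 holds at all of them. The move $[0;1,1]\to[1;1,1]$ is active near the points where $\Delta_{\ell-1}>0$ and inactive near the others. Its switching region thus has at least $2^{\ell-2}$ boundary points, and $\ell-2=Q(Q-1)/2-3$. $\Box$

**Corollary 2.** *The bounds (1.2) hold. They also hold if the supremum defining $T(q)$ is restricted to linear payoffs, positive costs and one fixed triple $(b_0,\sigma_0,r)$.*

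*Proof.* By the prime number theorem, the largest prime $Q\le(q-1)/3$ is $(1-o(1))q/3$. Combine Theorems 1 and 2. $\Box$

A simpler version of the construction settles the length of the chains.

**Theorem 3.** *Under [H1]–[H4], a chain of moves that are all active at one point has at most $q^2-1$ moves. Conversely, let $Q$ be an odd prime and $q\ge Q+1$. For any $\sigma_0>0$ and $r>\max(b_0,0)$, there is a game with linear payoffs and positive costs satisfying [H3] and [H4] in which the moves active at $x=1$ form a single chain of $Q(Q-1)-1$ moves. Hence the greatest possible length is $(1-o(1))q^2$.*

*Proof.* By Lemma 2, a chain does not visit a position twice.

For the converse, repeat Section 5.2 with $\alpha$ and $\beta$ taking only the value $1$, with $G_k=\{[k;1,1]\}$ for $k\le L-2$, with $G_{L-1}=\{s_1\}$, and with $\theta=0$. This needs only $Q+1$ regimes. The proofs of Lemmas 5–7 are unchanged. Each gate now has exactly one main move. By Lemma 7, for large $\Lambda$ the moves active at $x=1$ are exactly the $L-1$ main moves. The last assertion follows from the prime number theorem. $\Box$

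Along this chain each player switches about $q^2/2$ times at a single instant. The verification theorem of [7] assumes that the strategies built from the switching regions are admissible, which there includes strictly increasing action times. Theorem 3 shows that this assumption is a real restriction.

## 6 Examples

Section 4 uses [H4] only to exclude a loop whose moves are all active at the same point. The first example shows that this weaker property can hold when [H4] fails. The second shows that [H4] cannot simply be removed from Theorem 1.

**Example 1.** The numerical examples of [7] have $q=2$ and
$$f^{11}=5x,\qquad f^{12}=x,\qquad f^{21}=-x,\qquad f^{22}=-4x .$$
The pair $(C(1,2),C(2,1))$ is $(2,5)$, $(5,-1)$, $(2,2)$ or $(4,-2)$. In all four cases $C(1,2)+C(2,1)=\chi(1,2)+\chi(2,1)$, so [H4] fails.

Suppose that a loop is active at a point $x\ne0$. By Lemma 1(i), the players alternate along it, it visits all four positions, and the reverse moves are inactive. Let $s\to s'$ be a move of player I in the loop, with cost $C$ and gap $g$. By (2.1),
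$$\mathcal Lg\ge f^s-f^{s'}+rC\quad\text{almost everywhere near }x.$$
Since $g\ge0$ and $g(x)=g'(x)=0$, this forces $f^{s'}(x)-f^s(x)\ge rC$.

For one orientation of the loop we obtain $-6x\ge rC(1,2)$ and $5x\ge rC(2,1)$, hence $5C(1,2)+6C(2,1)\le0$. For the other we obtain $6C(1,2)+5C(2,1)\le0$. Both inequalities fail in all four cases. So the conclusion of Theorem 1 holds for these examples on each of the half-lines $(0,\infty)$ and $(-\infty,0)$.

**Example 2.** Take $q=3$ and any diffusion satisfying [H1]. Let every switch cost $2$, except that $C(3,2)=1$. Put
$$f^{21}=f^{12}=r+1,\qquad f^{11}=f^{22}=-(r+1),$$
and $f^s=0$ otherwise. Then [H2] and [H3] hold. Let $\phi$ be any smooth function with $-\frac12\le\phi\le0$ and $|\mathcal L\phi|\le1$. Define
$$V^{21}=V^{12}=1+\phi,\qquad V^{11}=V^{22}=-1+\phi,$$
and $V^s=0$ otherwise.

All gaps are nonnegative, and the loop $11\to21\to22\to12\to11$ is active everywhere. We have $\mathcal LV^s\ge f^s$ at the positions $11$ and $22$, $\mathcal LV^s\le f^s$ at $21$ and $12$, and equality at the others. So $V$ is a solution, and
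$$\mathcal I_{31\to21}=\{\phi=0\}.$$
A series of sufficiently small bumps gives such a $\phi$ with any prescribed closed zero set. Without [H4], a switching region of a solution of (1.1) can therefore be a Cantor set, even when the payoffs are constant.

Two questions remain open. We do not know whether $\log T(q)$ has order $q^2$ or needs some of the logarithmic factor in (1.2). We also do not know whether a bound depending only on $q$ holds for geometric Brownian motions whose coefficients depend on the regimes, as in [8, 9].
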